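# How the Root Gap of a Perspective Reformulation Limits Branch-and-Bound: An Entropy Approach

Claude

*Autonomous unpublished manuscript*

We study convex quadratic programs with a cardinality constraint and bounded semi-continuous variables. A standard method extracts a diagonal matrix from the objective, applies the perspective reformulation to it, and branches. A semidefinite program (SDP) finds the diagonal with the best root bound. We prove that, on every instance without further linear constraints, the work of such a method is at least exponential in its suitably scaled root gap. With a fixed diagonal, a tree with $T$ leaves raises the root bound by at most $\frac83L\ln T$, where $L$ is the largest diagonal entry of the scaled remainder matrix. If the objective is strictly convex and each leaf chooses its own admissible diagonal, the tree exceeds the SDP bound by at most $2\Lambda\ln T$, where $\Lambda$ is the largest eigenvalue of the scaled remainder of the SDP diagonal. Both results allow arbitrary disjunctions, apply to outer approximation, and are tight up to constant factors. We also bound the size of the tree from above in terms of the root gap and the small eigenvalues of the remainder. Under a spectral condition, it follows that the SDP diagonal with a fixed branching order is within a quasi-polynomial of all these methods. Without that condition we prove exponential separations.

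*Key words:* perspective reformulation; diagonal decomposition; semidefinite program; branch-and-bound; outer approximation; relative entropy

---

# 1. Introduction

## 1.1. Problem and background

The subject of this paper is the problem

$$
\text{(P)}\qquad \min\{q(x):=x^TQx+c^Tx\mid x\in X\},
$$

where

$$
X=\{x\in\Re^n\mid |\mathrm{supp}(x)|\le K,\ x_i\in\{0\}\cup[\alpha_i,u_i],\ i=1,\ldots,n\}.
$$

Here $Q\succeq0$, $K\in\{1,\ldots,n\}$ and $0<\alpha_i\le u_i$. This is the model of Zheng, Sun and Li (2014) without its linear constraints, to which we return in Section 3. We allow $\alpha_i=u_i$, so binary quadratic programs are included.

Call $d\in\Re^n$ *admissible* if $d\ge0$ and $Q-D\succeq0$, where $D=\mathrm{diag}(d)$. We call $Q-D$ the *remainder*. The perspective reformulation (Frangioni and Gentile (2006, 2007); Günlük and Linderoth (2010)) minimizes

$$
f_d(x,y)=x^T(Q-D)x+c^Tx+\sum_{i=1}^nd_ix_i^2/y_i\qquad(0/0=0)
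$$

over the points with binary $y$ in

$$
\mathcal R=\{(x,y)\mid y\in\Pi,\ \alpha_iy_i\le x_i\le u_iy_i\ \forall i\},\qquad \Pi=\{y\in[0,1]^n\mid e^Ty\le K\}.
$$

Its *root bound* is $v(d)=\min_{\mathcal R}f_d$, and its *root gap* is $v(\mathrm P)-v(d)$.

Frangioni and Gentile (2007) chose an admissible diagonal $d_s$ of maximum trace. Zheng et al. (2014) showed that an admissible diagonal $d_l$ with the largest root bound $v_l=v(d_l)$ can be found by an SDP. They also identified $v(d)$ with a Lagrangian decomposition bound. Billionnet and Elloumi (2007) had followed the same principle for binary programs. The relation of such bounds to Shor's relaxation is studied by Dong et al. (2015) and Han et al. (2023). Other methods spend more effort inside the tree: Dong (2016) and Nohra et al. (2021) use several diagonals, and Buchheim and Wiegele (2013) solve an SDP at every node.

## 1.2. Research motivation and main contributions

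The root bound is maximized in the hope of obtaining a small tree. In the experiments of Zheng et al. (2014), $d_l$ often reduces the tree greatly. Sometimes, however, it loses to $d_s$, and sometimes the average of the two beats both. This raises two questions. What does the root bound say about the work that remains? And how much can be gained by better branching, or by new diagonals inside the tree?

We answer these questions instance by instance. Let $U=\mathrm{diag}(u)$ and put

$$
L(d)=\max_i\,(Q_{ii}-d_i)u_i^2,\qquad \Lambda(d)=\lambda_{\max}\big(U(Q-D)U\big).
$$

Suppose that a tree with $T$ leaves proves the lower bound $\theta$ for (P). The leaves may be arbitrary closed convex sets, so all disjunctions and all inequalities valid for the feasible set are allowed.

1. If all leaves use the same admissible $d$, then (Theorem 1)
$$\theta\le v(d)+\tfrac83L(d)\ln T.$$
The bound involves neither the dimension nor a condition number. It extends to linear inequality constraints after their right-hand sides are tightened.

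2. If $Q\succ0$ and each leaf uses its own admissible diagonal, then (Theorem 2)
$$\theta\le v_l+2\Lambda(d_l)\ln T.$$
If $d_l>0$, this also covers diagonals that become available only after variables are fixed. In general these are covered by the same bound for the SDP without the constraint $d\ge0$.

3. Conversely, branching in a fixed order proves optimality with a number of nodes controlled by the root gap and the small eigenvalues of the remainder (Theorem 3). Suppose that all but $r$ of these eigenvalues, scaled by the thresholds, are at least a constant times $\Lambda(d_l)>0$. Then $d_l$ needs $n^{O(1+r+\log T)}$ nodes whenever a method in item 2 needs $T$ leaves (Corollary 1).

4. The first two bounds are tight up to constant factors. Without the spectral condition, $d_l$ can be exponentially worse than $d_s$, and every fixed diagonal can be exponentially worse than re-optimization (Theorem 4).

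Items 1 and 2 also hold for outer approximation with $T$ linearizations of the remainder, even if the master problems are solved exactly.

The second item gives the SDP of Zheng et al. (2014) a meaning beyond the root node. On any family with $Q\succ0$ and bounded $\lambda_{\max}(UQU)$, one node proves $v_l$, whereas proving $v_l+\epsilon n$ takes $e^{\Omega(\epsilon n)}$ leaves for every choice of admissible diagonals and disjunctions.

The earlier lower bounds known to us concern particular families of instances. They include those of Jeroslow (1974) for variable branching, and of Dadush and Tiwari (2020), Dey et al. (2023b) and Gläser and Pfetsch (2024) for general disjunctions. Closest in spirit is the example of Hijazi et al. (2014), in which outer approximation needs $2^n$ linearizations of a ball. Theorem 1 shows that such behavior occurs whenever the scaled root gap is large. Upper bounds that pass through the integrality gap were obtained for random linear programs by Dey et al. (2023a) and Borst et al. (2023). Xu et al. (2026) analyze tree sizes for a different reformulation of problems with indicators, on stars and paths.

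Our lower bounds start from a random feasible point whose marginals are those of the root solution. Some leaf contains this point with probability at least $1/T$, and conditioning on that event changes the marginals only slightly. This is the principle behind the entropy proof of Chang's inequality (Impagliazzo et al. (2014)). The random points come from vector balancing (Banaszczyk (1998); Bansal et al. (2019); Harshaw et al. (2024)) and from dependent rounding (Srinivasan (2001)). The main further step, in Theorem 2, transfers the conditioning to the primal SDP solution. Complementary slackness then removes the first-order gain of all competing diagonals at once.

## 1.3. Outline of the paper

Section 2 introduces the certificates that model the solvers. Sections 3 and 4 prove the lower bounds for one diagonal and for varying diagonals. Section 5 proves the upper bound, and Section 6 gives the examples. Section 7 concludes.

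*Notation*: $e$ is the all-one vector, $e_i$ is the $i$th unit vector, and $\|\cdot\|$ is the Euclidean or spectral norm. For $H\succeq0$ we write $\|x\|_H^2=x^THx$. The relative entropy of finitely supported distributions is $\mathrm{KL}(\nu\|\mu)=\sum_t\nu(t)\ln(\nu(t)/\mu(t))$.

# 2. Certificates Produced by MIQP Solvers

**Definition 1** A *minorant with diagonal $d\in\Re^n$* is a function $\ell(x)=x^TDx+a^Tx+\beta$ such that $\ell\le q$ on $\Re^n$. It is *admissible* if $d\ge0$. A *local minorant* has the same form, with $d$ of any sign, but needs to satisfy $\ell\le q$ only on an affine subspace obtained by fixing some coordinates. It takes the value $-\infty$ elsewhere. A *certificate of size $T$ for the bound $\theta$* is a list $\ell_1,\ldots,\ell_T$ of such functions with

$$
\max_j\ell_j(x)\ge\theta\qquad\text{for all }x\in X. \tag{1}
$$

We charge nothing for verifying (1). All reasoning about integrality and separable terms is therefore free.

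By a *tree with $T$ leaves* we mean closed convex sets $C_1,\ldots,C_T\subseteq\mathcal R$ that cover the points of $\mathcal R$ with binary $y$, together with admissible diagonals $d^1,\ldots,d^T$. The tree *proves $\theta$* if $f_{d^j}\ge\theta$ on $C_j$ for every $j$.

**Proposition 1** *Let $d$ be admissible and $H=Q-D$. Let $(z,y^z)$ minimize $f_d$ over a closed convex set $C\subseteq\mathcal R$, with value $\theta$. Then*

$$
f_d(x,y)\ge\theta+\|x-z\|_H^2\qquad\text{on }C. \tag{2}
$$

*Hence a tree with $T$ leaves yields a certificate of size at most $T$ for the same bound, with the same diagonals.*

Proof. The function $g(x,y)=f_d(x,y)-\|x-z\|_H^2$ is convex on $C$. For $(x,y)\in C$ and $0<\tau<1$, evaluate $f_d$ at $(1-\tau)(z,y^z)+\tau(x,y)$. This gives

$$
\theta\le(1-\tau)\theta+\tau g(x,y)+\tau^2\|x-z\|_H^2.
$$

Letting $\tau\to0$ proves (2). When $y$ is binary, $g(x,y)$ equals $q(x)-\|x-z\|_H^2$, which is a minorant with diagonal $d$. Take one such minorant for each nonempty leaf. □

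**Remark 1** The proof is unchanged if the perspective term is replaced by any continuous convex function that underestimates $x^TDx$ at the feasible points of the leaf. This allows negative entries in $d$. If some coordinates are fixed on the leaf and $Q-D$ is positive semidefinite only on the others, the proof gives a local minorant. Finally, an outer approximation with $T$ tangent planes of $x^T(Q-D)x$ and any number of perspective cuts gives a certificate of size $T$ for the value of its master problem.

Fix an admissible $d$ and a root solution $(\bar x,\bar y)$. Put $w_i=\bar x_i/\bar y_i$, with $w_i=u_i$ if $\bar y_i=0$, and let $W=\mathrm{diag}(w)$. For $y\in\Pi$ we have $(Wy,y)\in\mathcal R$. Define

$$
\Phi(y):=f_d(Wy,y)=\|Wy\|_H^2+c^TWy+\sum_id_iw_i^2y_i. \tag{3}
$$

Then $\bar y$ minimizes $\Phi$ over $\Pi$, with value $v(d)$.

Let $\xi$ be a random binary point of $\Pi$, so that $W\xi\in X$. Every minorant with diagonal $d$ satisfies $a^Tx+\beta\le\|x\|_H^2+c^Tx$. Since $\xi_i^2=\xi_i$, it follows that

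$$
\mathbb E\,\ell(W\xi)\le\Phi(\mathbb E\xi). \tag{4}
$$

The next statement is the Lagrangian characterization of Zheng et al. (2014, Theorem 2), in our language.

**Proposition 2** *For admissible $d$, the largest bound certified by one minorant with diagonal $d$ is $v(d)$.*

Proof. Proposition 1 with $C=\mathcal R$ shows that $v(d)$ is attained. The polytope $\Pi$ is integral, so $\bar y=\mathbb E\xi$ for a random binary $\xi\in\Pi$. Then (4) gives $\min_X\ell\le v(d)$. □

# 3. A Lower Bound for a Fixed Diagonal Decomposition

We use the following theorem on the Gram–Schmidt walk. Bansal et al. (2019) proved it with a larger constant.

**Lemma 1** (Harshaw et al. (2024)) *For any vectors $g_1,\ldots,g_p$ of norm at most one, there is a random $\varepsilon\in\{-1,1\}^p$ such that $\mathbb E\exp(t^T\sum_i\varepsilon_ig_i)\le\exp(\|t\|^2/2)$ for every $t$.*

Multiplying by an independent random sign, we may assume $\mathbb E\varepsilon=0$. To preserve the cardinality constraint, we apply the lemma to pairs of coordinates within the bitwise rounding of Lovász et al. (1986).

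**Lemma 2** *Let $\bar y\in\Pi$ and $\|g_i\|^2\le L$ for $i=1,\ldots,n$. There is a random binary $\xi\in\Pi$ with $\mathbb E\xi=\bar y$ such that $Z=\sum_i(\xi_i-\bar y_i)g_i$ satisfies*

$$
\mathbb E\exp(t^TZ)\le\exp\big(\tfrac23L\|t\|^2\big)\qquad\text{for all }t. \tag{5}
$$

*For every event $\mathcal E$ of positive probability,*

$$
\|\mathbb E[Z\mid\mathcal E]\|^2\le\tfrac83L\ln(1/\mathbb P(\mathcal E)). \tag{6}
$$

Proof. Append a coordinate with value $\lceil e^T\bar y\rceil-e^T\bar y$ and vector $0$. The coordinates now sum to an integer that is at most $K$.

Suppose first that all coordinates are multiples of $2^{-p}$. For $k=p,\ldots,1$, the coordinates that are odd multiples of $2^{-k}$ are even in number. Pair them, and apply Lemma 1 to the differences $g_i-g_j$, whose norms are at most $2\sqrt L$. For a pair $(i,j)$ with sign $\varepsilon$, add $\varepsilon2^{-k}$ to coordinate $i$ and subtract it from coordinate $j$.

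Each round has conditional mean zero, stays in the cube and preserves the sum. The final vector is binary. Round $k$ multiplies the bound on the moment generating function by $\exp(2\cdot4^{-k}L\|t\|^2)$. Summing the exponents gives (5).

Dyadic points are dense among the points of the cube with a given integer sum. The general case therefore follows by taking a convergent subsequence of the distributions.

For (6), assume $L>0$ and put $z=\mathbb E[Z\mid\mathcal E]$. Jensen's inequality and (5) give

$$
t^Tz\le\tfrac23L\|t\|^2+\ln(1/\mathbb P(\mathcal E)).
$$

Take $t=3z/(4L)$. □

**Theorem 1** *Let $d$ be admissible. If $\theta$ has a certificate consisting of $T$ minorants with diagonal $d$, then*

$$
\theta\le v(d)+\tfrac83L(d)\ln T.
$$

Proof. Apply Lemma 2 to the root solution $\bar y$ and the vectors $g_i=w_iH^{1/2}e_i$, for which $\|g_i\|^2=H_{ii}w_i^2\le L(d)$.

By optimality of $\bar y$, the random variable $\nabla\Phi(\bar y)^T(\xi-\bar y)$ is nonnegative. Its mean is zero, so it vanishes almost surely.

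By (1), for some $j$ the event $\mathcal E=\{\ell_j(W\xi)\ge\theta\}$ has probability at least $1/T$. Put $y'=\mathbb E[\xi\mid\mathcal E]$. Applying (4) to the conditional distribution, and then (6), we obtain

$$
\theta\le\Phi(y')=v(d)+\|W(y'-\bar y)\|_H^2\le v(d)+\tfrac83L(d)\ln T.\qquad\square
$$

**Remark 2** The proof does not use $\alpha_i>0$, so it also applies to subset selection with $-u_i\le x_i\le u_i$. Integral coordinates of $\bar y$ never move. Hence $L(d)$ can be replaced by the maximum of $H_{ii}w_i^2$ over the fractional coordinates, and large artificial bounds $u_i$ do not weaken the result.

Now add constraints $Ax\le b$, where $A$ has $m\ge1$ nonzero rows. Require (1) only at the points of $X$ that satisfy them. Some change in Theorem 1 is necessary, because for $Q=0$ one minorant certifies the optimal value whatever the root gap.

Let $v(d;b)$ be the root bound with these constraints, with value $+\infty$ if the relaxation is infeasible. Put $\rho_k=\max_i|A_{ki}|u_i$ and $\Delta_k=3m\rho_k$.

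**Proposition 3** *With the constraints $Ax\le b$, a certificate consisting of $T$ minorants with admissible diagonal $d$ satisfies*

$$
\theta\le v(d;b-2\Delta)+\tfrac{16}3L(d)\ln(2T).
$$

Proof. Assume that the right side is finite, and fix $L>L(d)$. Define $\bar y$, $W$ and $\Phi$ from a root solution for the right-hand side $b-\Delta$. Extend $w_iH^{1/2}e_i$ by the $m$ coordinates $\sqrt{L/m}\,A_{ki}w_i/\rho_k$. Apply Lemma 2 to these vectors, with $2L$ in place of $L$.

By (5), the variance of $(AW\xi)_k$ is at most $\frac83m\rho_k^2$. Chebyshev's inequality shows that $|AW(\xi-\bar y)|\le\Delta$ holds componentwise with probability at least $19/27$. On this event $W\xi$ is feasible. Thus some $\ell_j(W\xi)$ is at least $\theta$ on a subevent of probability at least $1/(2T)$.

Let $\bar y+h$ be the conditional mean of $\xi$ on that subevent. Then $|AWh|\le\Delta$, and (4) and (6) give

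$$
\theta\le v(d;b-\Delta)+\nabla\Phi(\bar y)^Th+\tfrac{16}3L\ln(2T).
$$

The conditional mean on the complementary event, if that event has positive probability, also lies in $\Pi$. Therefore $\bar y-\tau h\in\Pi$ for small $\tau>0$. The function $\psi(\tau)=v(d;b-\Delta+\tau\Delta)$ is convex, so

$$
\Phi(\bar y-\tau h)\ge\psi(\tau)\ge\psi(0)-\tau(\psi(-1)-\psi(0)).
$$

Hence $\nabla\Phi(\bar y)^Th\le\psi(-1)-\psi(0)$. Substitute this inequality and let $L$ decrease to $L(d)$. □

# 4. A Lower Bound for Arbitrary Diagonal Decompositions

We return to (P) and let every minorant choose its own diagonal. The proof of Theorem 1 no longer applies, because $\bar y$ need not be stationary for the other diagonals. Throughout this section we make the following assumption.

**Assumption 1** *The matrix $Q$ is positive definite.*

Consider the problem

$$
\max_\ell\ \min_{x\in X}\ell(x), \tag{7}
$$

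either over admissible minorants (the *admissible case*) or over all minorants (the *sign-free case*). By Proposition 2, the value in the admissible case is $v_l$, and it is attained by a minorant with diagonal $d_l$.

**Lemma 3** *In both cases the maximum in (7) is attained. Let $\ell^*$ be any maximizer, with value $v^*$ and diagonal $d^*$. There are a finitely supported random point $\hat x\in X$ and a possibly degenerate Gaussian vector $G$ such that:*

(*a*) *$\ell^*(\hat x)=v^*$ and $q(G)=\ell^*(G)$ almost surely;*

(*b*) *$\mathbb EG=\mathbb E\hat x$ and $\mathrm{Var}\,G_i\ge\mathrm{Var}\,\hat x_i$ for all $i$;*

(*c*) *the variances are equal for all $i$ in the sign-free case, and for all $i$ with $d_i^*>0$ in the admissible case.*

Proof. The condition $\ell\le q$ is equivalent to

$$
M(\ell):=\begin{pmatrix}-\beta&\frac12(c-a)^T\\[2pt] \frac12(c-a)&Q-D\end{pmatrix}\succeq0.
$$

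Consider the nonempty closed set of minorants with $\min_X\ell\ge v_l$. On this set,

$$
v_l\le\beta\le0,\qquad d_i\le Q_{ii},\qquad (c_i-a_i)^2\le4|\beta|(Q_{ii}-d_i).
$$

Together with $\ell(u_ie_i)\ge v_l$, these inequalities bound $d_i$ from below, and hence bound $a_i$. The set is compact, which proves attainment.

The objective of (7) is finite and concave in $(d,a,\beta)$. Its supergradients at $\ell^*$ are the vectors $((\mathbb E\hat x_i^2)_i,\mathbb E\hat x,1)$, where $\hat x$ is finitely supported on the minimizers of $\ell^*$ in $X$.

Assumption 1 gives Slater's condition. Hence there are such an $\hat x$, a multiplier $Y\succeq0$ for $M(\ell)\succeq0$, and a multiplier $\pi\ge0$ for $d\ge0$, with

$$
Y_{00}=1,\qquad Y_{0i}=\mathbb E\hat x_i,\qquad Y_{ii}=\mathbb E\hat x_i^2+\pi_i,
$$

$$
\langle Y,M(\ell^*)\rangle=0,\qquad \pi_id_i^*=0.
$$

In the sign-free case $\pi=0$. Choose a Gaussian $G$ such that $(1,G)$ has second-moment matrix $Y$. Then (b) and (c) hold. Moreover, $(q-\ell^*)(G)$ is nonnegative with mean $\langle Y,M(\ell^*)\rangle=0$, which gives (a). □

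The next lemma rests on the negative correlation property of dependent rounding (Srinivasan (2001)).

**Lemma 4** *Let $\mu_1,\ldots,\mu_n$ be the marginals of a finitely supported random point of $X$. There is a distribution $\mu$ on $X$ with these marginals such that, for every event $\mathcal E$ of positive probability, the marginals $\nu_i$ of $\nu=\mu(\cdot\mid\mathcal E)$ satisfy*

$$
\sum_i\mathrm{KL}(\nu_i\|\mu_i)\le2\ln(1/\mu(\mathcal E)).
$$

Proof. Put $y_i=1-\mu_i(0)$, so that $y\in\Pi$. While two coordinates $i,j$ are fractional, move along $e_i-e_j$ to one of the two endpoints in the cube, with probabilities that make the mean displacement zero. Round a last fractional coordinate, if there is one, without bias. The result is a binary $\xi\in\Pi$ with mean $y$.

Suppose that $g_i$, $i\in I$, are nonnegative affine functions on $[0,1]$ whose slopes are all nonnegative or all nonpositive. Their product is concave along each direction $e_i-e_j$ and affine along each $e_i$. Hence

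$$
\mathbb E\prod_{i\in I}g_i(\xi_i)\le\prod_{i\in I}g_i(y_i). \tag{8}
$$

Given $\xi$, put $x_i=0$ if $\xi_i=0$. Otherwise draw $x_i$ independently from $\mu_i(\cdot\mid x_i\ne0)$. Let $\mu$ be the distribution of $x$.

For a given $\mathcal E$, let $\phi_i=\nu_i/\mu_i$ and $g_i(\xi_i)=\mathbb E[\phi_i(x_i)\mid\xi_i]$. Extend $g_i$ affinely, taking $g_i\equiv1$ if $y_i\in\{0,1\}$. Then $g_i(y_i)=1$. Split the indices into two classes according to the sign of the slope. For either class $I$, (8) gives $\mathbb E_\mu\prod_{i\in I}\phi_i(x_i)\le1$. By Jensen's inequality,

$$
\sum_{i\in I}\mathrm{KL}(\nu_i\|\mu_i)=\mathbb E_\nu\ln\prod_{i\in I}\phi_i(x_i)\le\ln\mathbb E_\nu\prod_{i\in I}\phi_i(x_i)\le\ln(1/\mu(\mathcal E)).
$$

Add the two inequalities. □

**Lemma 5** *Let $\mu$ and $\nu$ be finitely supported distributions on $[0,u]$, with means $\eta,\eta'$ and standard deviations $\sigma,\sigma'$. Then*

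$$
(\eta'-\eta)^2+(\sigma'-\sigma)^2\le u^2\,\mathrm{KL}(\nu\|\mu).
$$

Proof. Consider the unit vectors $\psi=\sqrt\mu$ and $\psi'=\sqrt\nu$, and put $\delta=\|\psi-\psi'\|$. Jensen's inequality gives

$$
\mathrm{KL}(\nu\|\mu)\ge-2\ln(\psi^T\psi')\ge2-2\psi^T\psi'=\delta^2.
$$

Let $N$ be the diagonal matrix whose entry at the support point $t$ is $t-u/2$. Then $\|N\|\le u/2$. The vector $N\psi$ has component $\eta-u/2$ along $\psi$, and its orthogonal component has norm $\sigma$.

Let $O$ be the plane rotation that takes $\psi'$ to $\psi$, so that $\|O-I\|=\delta$. The vector $ON\psi'$ has component $\eta'-u/2$ along $\psi$, and its orthogonal component has norm $\sigma'$. Therefore

$$
\sqrt{(\eta'-\eta)^2+(\sigma'-\sigma)^2}\le\|ON\psi'-N\psi\|\le\|(O-I)N\psi'\|+\|N(\psi'-\psi)\|\le u\delta.\qquad\square
$$

**Theorem 2** *Let Assumption 1 hold.*

(*a*) *If $\theta$ has a certificate consisting of $T$ admissible minorants, then*

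$$
\theta\le v_l+2\Lambda(d_l)\ln T.
$$

(*b*) *Let $v^*$ and $d^*$ be the value and the diagonal of a sign-free maximizer of (7). If $\theta$ has a certificate consisting of $T$ local minorants, then*

$$
\theta\le v^*+2\Lambda(d^*)\ln T.
$$

*If $d_l>0$, one may take $v^*=v_l$ and $d^*=d_l$ in* (*b*).

Proof. We prove both parts together. In (a), take $\ell^*$ with diagonal $d^*=d_l$ and value $v^*=v_l$. Let $\hat x$ and $G$ be as in Lemma 3, and apply Lemma 4 to the marginals of $\hat x$.

Since $\ell^*$ is separable, $\mathbb E_\mu\ell^*=v^*$. Since $\ell^*\ge v^*$ on $X$, it follows that

$$
\ell^*=v^*\quad\text{on the support of }\mu. \tag{9}
$$

By (1), the certificate contains a function $\ell$, with diagonal $d$, such that $\mathcal E=\{\ell\ge\theta\}$ has $\mu(\mathcal E)\ge1/T$. Let $\nu=\mu(\cdot\mid\mathcal E)$. Write $\eta_i,\sigma_i$ and $\eta_i',\sigma_i'$ for the means and standard deviations of $\mu_i$ and $\nu_i$.

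We now make the corresponding change to $G$. Write $G_i=\eta_i+s_i\zeta_i$, where $s_i\ge\sigma_i$ and the $\zeta_i$ are standard normal variables, in general correlated. Define

$$
G_i'=\eta_i'+s_i'\zeta_i,\qquad s_i'=s_i-\sigma_i+\sigma_i'.
$$

Put $\pi_i'=(s_i')^2-(\sigma_i')^2\ge0$. By Lemma 3(c), $d_i^*\pi_i'=0$ for all $i$, and $\pi'=0$ in part (b).

In part (b), a coordinate fixed by $\ell$ is constant under $\nu$. It has $s_i'=0$, and $\eta_i'$ is its fixed value. Thus $G'$ lies in the subspace on which $\ell$ is valid. In both parts, therefore, $\ell(G')\le q(G')$.

The expectation of a separable quadratic depends only on the means and variances of the coordinates. Using (9), we obtain

$$
\mathbb E\,\ell(G')=\mathbb E_\nu\ell+d^T\pi'\ge\theta,\qquad \mathbb E\,\ell^*(G')=\mathbb E_\nu\ell^*+(d^*)^T\pi'=v^*.
$$

The quadratic $q-\ell^*$ is nonnegative and vanishes at $G$, so its gradient vanishes there too. With $H^*=Q-\mathrm{diag}(d^*)$, this gives

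$$
q(G')=\ell^*(G')+\|G'-G\|_{H^*}^2.
$$

Combining these relations, we get

$$
\theta\le v^*+\mathbb E\|G'-G\|_{H^*}^2\le v^*+\Lambda(d^*)\sum_i\frac{(\eta_i'-\eta_i)^2+(\sigma_i'-\sigma_i)^2}{u_i^2}.
$$

By Lemmas 5 and 4, the sum is at most $2\ln T$.

Finally, if $d_l>0$, an admissible maximizer with diagonal $d_l$ is a local maximizer of the sign-free problem. By concavity it is a global one. □

# 5. An Upper Bound and the Near-Optimality of the SDP Diagonal

For admissible $d$, let $\lambda_1(d)\le\cdots\le\lambda_n(d)$ be the eigenvalues of $\mathrm{diag}(\alpha)(Q-D)\mathrm{diag}(\alpha)$.

Given $\theta\le v(\mathrm P)$, the *fixed-order tree* branches on $y_1,y_2,\ldots$ in turn. It prunes a node when its relaxation is infeasible or has value at least $\theta$. For $\theta=v(\mathrm P)$, this is ordinary branch-and-bound with an optimal incumbent.

**Theorem 3** *Let $d$ be admissible, $\theta\le v(\mathrm P)$, and $k\in\{0,\ldots,n-1\}$. If*

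$$
v(d)+\tfrac14\sum_{j=1}^{k+1}\lambda_j(d)\ge\theta, \tag{10}
$$

*then the fixed-order tree has at most $1+2n\sum_{j=0}^k\binom nj$ nodes.*

Proof. By (2), every unpruned node contains a point $(x,y)$ with $x$ in the convex set

$$
E=\{x\mid\|x-\bar x\|_H^2<\theta-v(d)\}.
$$

Regard the unpruned nodes at a given depth as binary strings. Suppose that they shatter a set $S$ of $k+1$ indices, which means that all binary patterns occur on $S$. For each pattern, $E$ then contains a point with $x_i=0$ at its zeros and $x_i\ge\alpha_i$ at its ones.

The convex hull of the projections of these points contains the box $\prod_{i\in S}[0,\alpha_i]$. Indeed, given a linear functional on $\Re^S$, choose the pattern whose ones are its positive coefficients. The value at the corresponding point is at least the maximum over the box.

Thus every vertex of the box extends to a point of $E$. Choose a vertex uniformly at random, and let $x$ be its extension. The covariance matrix $\Sigma$ of $(x_i/\alpha_i)_{i\le n}$ has principal submatrix $\frac14I$ on $S$. By interlacing, $\Sigma\succeq\frac14P$ for an orthogonal projection $P$ of rank $k+1$. Ky Fan's inequality now gives

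$$
\theta-v(d)>\mathbb E\|x-\bar x\|_H^2\ge\langle\mathrm{diag}(\alpha)H\,\mathrm{diag}(\alpha),\Sigma\rangle\ge\tfrac14\sum_{j=1}^{k+1}\lambda_j(d),
$$

contrary to (10).

A family of binary strings of length at most $n$, all of the same length, that shatters no set of size $k+1$ has at most $\sum_{j\le k}\binom nj$ members (Sauer (1972)). This bounds the number of unpruned nodes at each depth below $n$. All nodes at depth $n$ are pruned, since $\theta\le v(\mathrm P)$. □

Let $\Gamma=v(\mathrm P)-v(d)$, and suppose that $\lambda_{r+1}(d)>0$ for some $r\in\{0,\ldots,n-1\}$. Apply Theorem 3 with $k=r+\lfloor4\Gamma/\lambda_{r+1}(d)\rfloor$, or use complete enumeration if $k\ge n$. Together with Theorem 1, this bounds the number $N(d)$ of nodes of the fixed-order tree for $\theta=v(\mathrm P)$ on both sides:

$$
\exp\left(\frac{3\Gamma}{8L(d)}\right)\le N(d)\le3n(n+1)^{\,r+4\Gamma/\lambda_{r+1}(d)}. \tag{11}
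$$

**Corollary 1** *Let $Q\succ0$ and $\lambda_{r+1}(d_l)>0$, and put $\kappa=\Lambda(d_l)/\lambda_{r+1}(d_l)$. Suppose that $v(\mathrm P)$ has a certificate consisting of $T$ admissible minorants, or of $T$ local minorants if $d_l>0$. Then*

$$
N(d_l)\le3n(n+1)^{\,r+8\kappa\ln T}.
$$

Proof. Theorem 2 gives $\Gamma\le2\Lambda(d_l)\ln T$ for $d=d_l$. Substitute this into (11). □

**Remark 3** The left side of (10) is concave in $d$. Hence the average of two diagonals has a guarantee at least as good as the worse of their guarantees. This is consistent with the good performance of $(d_s+d_l)/2$ reported by Zheng et al. (2014). Maximizing the left side of (10) is a convex problem, which adapts the diagonal to a given node budget.

# 6. Tightness and Exponential Separations

**Theorem 4** *There are instances of* (P) *with binary variables, $Q\succ0$ and a redundant cardinality constraint that have the following properties.*

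(*a*) *For every even $p$, there is an instance with $p+1$ variables in which $d_s$ and $d_l$ are unique. With $d_s$, three nodes prove optimality. Every certificate for $v(\mathrm P)$ with diagonal $d_l$ has size at least $e^{p/101}$.*

(*b*) *For every $p$, there is an instance with $2p+1$ variables in which three nodes prove optimality if the diagonal is re-optimized for each subproblem. For every fixed diagonal, of any sign, a certificate for $v(\mathrm P)$ by minorants with that diagonal has size at least $e^{p/40}$.*

(*c*) *For every $T=2^k$, $k\ge1$, the terms $L(d)\ln T$ and $\Lambda(d_l)\ln T$ in Theorems 1 and 2 are attained up to absolute constant factors.*

Proof. We use the variables $s_i=2x_i-1\in\{-1,1\}$ and allow an additive constant in the objective. Take

$$
q=g(s)+\sum_i\gamma_i(s_i^2-1),
$$

where $g$ is a multilinear quadratic. Write $d_i=4(\gamma_i-h_i)$. The relaxation then minimizes $g(s)+\sum_ih_i(s_i^2-1)$ over the cube $[-1,1]^n$. The diagonal is admissible exactly when this function is convex and $h\le\gamma$.

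We first record a consequence of Theorem 1. Fix all but $p'$ variables at their values in an optimal solution. Suppose that $g$ becomes a constant plus $2\sum_it_is_i$, where $|t_i|=t<\bar h\le h_i$ for the remaining variables.

On this restriction, every minorant with the given diagonal is at most $q-\bar h\|s-z\|^2$ for some $z$. A certificate thus gives one for the restricted problem with all $h_i$ equal to $\bar h$. That problem has root gap $p'(\bar h-t)^2/\bar h$ and $L=4\bar h$. Therefore

$$
\ln T\ge\tfrac3{32}\,p'(1-t/\bar h)^2. \tag{12}
$$

(a) Let

$$
g=2\sum_{i=1}^ps_i\big(12+5(-1)^is_0\big),\qquad\gamma_0=6p,\qquad\gamma_i=14\quad(i\ge1).
$$

Then $Q\succ0$. The optimal value is $-24p$, and it is attained for both values of $s_0$. Convexity means that $h_i>0$ for $i\ge1$ and $h_0\ge25\sum_{i\ge1}1/h_i$.

The trace of $D$ is therefore maximized only by $h_i=5$ and $h_0=5p$. Once $s_0$ is fixed, the coefficients $t_i$ are 7 and 17. Both exceed 5, so the relaxation is minimized at $s_i=-1$. Thus $d_s$ needs at most three nodes.

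To find $d_l$, evaluate the relaxation at $s_0=0$, $s_i=-12/13$. This gives

$$
v(d)\le-\frac{288}{13}p-\sum_{i=1}^p\left(\frac{25}{169}h_i+\frac{25}{h_i}\right)\le-26p.
$$

Equality requires $h_i=13$ and $h_0=25p/13$. For this admissible diagonal the chosen point is stationary, so equality holds. This determines $d_l$ uniquely.

Now fix $s_0=1$ and keep the $p/2$ variables with $t_i=7$. Inequality (12) with $\bar h=13$ gives $\ln T\ge27p/2704>p/101$.

(b) Use the variables $s_0$ and $s_i,s_i'$ for $i=1,\ldots,p$. Let

$$
g=\sum_{i=1}^p\left[2s_is_i'+\tfrac{15}4(s_i+s_i')+\tfrac94s_0(s_i-s_i')\right].
$$

Take $\gamma_0=p$ and all other $\gamma_i$ equal to 5. A Schur complement shows that $Q\succ0$.

For $s_0=1$, choose $(h_i,h_i')=(4,\frac14)$. The relaxed objective of pair $i$ is then

$$
\left(2s_i+\tfrac12s_i'+\tfrac32\right)^2-\tfrac{13}2,
$$

which is minimized at the binary point $(-1,1)$. The case $s_0=-1$ is symmetric. Hence three nodes suffice, and both branches attain $v(\mathrm P)=-13p/2$.

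For a fixed diagonal, convexity requires $h_i,h_i'\ge0$ and $h_ih_i'\ge1$. By symmetry, we may assume that $h_i'\ge1$ for at least $p/2$ pairs. Keep these variables $s_i'$, and fix all others as in the optimal solution with $s_0=1$. Each remaining variable contributes $-\frac12s_i'$ to $g$. Inequality (12) with $t=\frac14$ and $\bar h=1$ gives $\ln T\ge27p/1024>p/40$.

(c) Take $k$ independent copies of the instance in (a) with $p=2$. Then $v_l=-52k$ and $v(\mathrm P)=-48k$, while $L(d_s)$ and $\Lambda(d_l)$ do not depend on $k$. With $d_s$, branching on the $k$ copies of $s_0$ proves optimality with $T=2^k$ leaves. The gain over $v_l$ is $(4/\ln2)\ln T$, and the gain over $v(d_s)$ is at least as large. □

# 7. Concluding Remarks

For problem (P), branching, outer approximation and new diagonals improve on the corresponding root bound only in proportion to the logarithm of the work. The constant of proportionality can be computed from the remainder at the root. When the remainder has few small eigenvalues and is otherwise well scaled, the root gap also controls the size of a simple tree. This justifies solving one SDP at the root in that regime, and Theorem 4 shows that some such restriction is needed.

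Several cases remain outside these results. Proposition 3 treats linear inequalities only for a fixed diagonal, and it gives no information for equations such as the budget constraint of a portfolio model. Our certificates do not model symmetry or dominance rules, products of branching constraints, or convexifications of terms in several variables. It would be useful to know which of these stronger methods obey a logarithmic bound relative to their own root relaxations.
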